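# Approximation rates of neural networks trained with round-off errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karner, Kazeev and Petersen model the round-off errors of backpropagation as random relative perturbations of the gradient. Under two assumptions they bound the number of affine pieces of a trained ReLU network, and they leave open whether such networks can still attain the rates known from approximation theory. We show that they cannot, and we determine the rates that remain. Let $W$ be the number of parameters, and let $\Gamma$ bound the sum of the reciprocal sizes of the perturbations of the hidden biases. For some function of Hölder smoothness $s$ on $[0,1]^d$, the error is with high probability at least of order
$$(W\ln(W\Gamma))^{-s/d}+\Gamma^{-\min\{s,1\}}.$$
The depth and the real weights are unrestricted. Hence the optimal rate $W^{-2s/d}$ is lost unless $\Gamma$ is exponential in $W$. An example shows that the bound is sharp up to logarithmic factors in the regime those authors consider. For $N$ neurons and $\Gamma$ of order $N^2$, the best rate is $N^{-\min\{2s/d,\,2\}}$.

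**Keywords:** round-off errors, deep neural networks, approximation rates, superconvergence.

**Mathematics Subject Classification:** 41A25, 41A46, 65G50, 68T07.

## 1 Introduction

One reason for using deep ReLU networks in numerical analysis is that they can approximate faster than classical methods. Splines with $W$ parameters approximate functions of smoothness $s$ in $d$ variables with error of order $W^{-s/d}$. Deep networks of fixed width achieve $W^{-2s/d}$ for every $s>0$, and this is optimal [12, 15, 16]. The phenomenon is called *superconvergence*.

Karner, Kazeev and Petersen [6] asked whether the networks behind such theorems survive training in inexact arithmetic. In their model, a gradient step leaves only polynomially many affine pieces along a line, in expectation. They conclude that trained networks differ from the known constructions. They also point out that their results do not exclude other networks attaining the same rates.

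In this work we settle that question within their model.

### 1.1 Cancellation and large weights

One might try to bound the accuracy of a noisy network by rounding its weights and counting the outcomes. However, the weights in [6] are real numbers, and the assumptions bound only the slopes of the neurons. Let $\varrho(x)=\max\{x,0\}$, let $\theta_1,\theta_2$ be small errors in two biases, and consider the preactivation
$$a\,\varrho(x+1+\theta_1)-a\,\varrho(x+1+\theta_2)=a(\theta_1-\theta_2),\qquad x\in[0,1].$$
Its slope is zero for every $a$. Thus neither the weights, nor the values of the neurons, nor the amplification of errors is bounded.

Even with bounded weights, errors can grow exponentially with the depth $L$. Rounding then calls for about $L$ bits per weight. For a narrow network this amounts to about $W^2$ bits, which does not exclude superconvergence.

### 1.2 Contribution

The assumptions of [6] can be summarised as follows.

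- **(A)** The reciprocals of the nonzero bias gradients sum to at most $c_0N^\nu$, where $N$ is the number of neurons. Neurons with zero bias gradient are dead.
- **(B)** Every hidden preactivation is $1$-Lipschitz in the input.

For step size $\lambda$ and relative perturbation $\varepsilon$, put $\Gamma=c_0N^\nu/(\lambda\varepsilon)$. The bound of [6, Theorem 3.4] on the expected number of pieces is of order $\Gamma L\ln N$. The experiments there suggest $\nu=2$.

**Theorem 1.1** (Informal version of Theorems 3.3 and 4.1). *Under (A) and (B), the worst-case error on functions of smoothness $s$ is, with high probability, at least of order*
$$(W\ln(W\Gamma))^{-s/d}+\Gamma^{-\min\{s,1\}}.$$
*This holds for every initialisation, loss and training set. The bound is attained up to logarithmic factors whenever $\Gamma\ge W^{(d+1)/(2d)}$, and in particular for $\Gamma=N^2$.*

The first term halves the exponent of superconvergence. It depends only logarithmically on $\Gamma$, so it remains effective for very small round-off errors.

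The second term shows that the rate saturates as the smoothness grows. For a smooth target such as $x^2$, counting pieces gives an error of at least about $\Gamma^{-2}$. We obtain $\Gamma^{-1}$, even for a linear target and from the noise in a single layer.

The main step is Proposition 3.2, which deals with the obstacles of Subsection 1.1. We describe an evaluation of the network by the constraints between adjacent layers, restricted to a random region around one reference evaluation. These constraints can be rounded to logarithmically many bits per parameter, since they are never composed with each other.

### 1.3 Related work

Superconvergence is known to fail when each weight has logarithmically many bits [1, 11, 16]; see [9] for a recent account. We impose no restriction on the weights. The obstruction in [4] concerns the number of samples, whereas our initialisation and data may depend on the target in any way.

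The closest results on noise are those of Maass and Orponen [8] and of Fathollah Pour and Ashtiani [3]. They bound the capacity of noisy analogue computations and of noisy sigmoid networks, respectively. The idea that noise limits capacity comes from this line of work. Both results use bounded states or activations, which are not available here.

We borrow from [5, 6] the estimate for the probability that a neuron with a random bias changes sign. Proposition 3.1 adapts Le Cam's two-point method. Our example builds on Yarotsky's squaring network [14], on spline expansions as in [13], and on storing coefficients in a dense layer as in [7]. Its new feature is that it tolerates as much noise as the lower bound permits, up to logarithms. A reparametrisation that preserves many pieces during training is studied in [10].

## 2 Framework

Fix $d\in\mathbb N$ and $s>0$, and let $\Omega=[0,1]^d$. Constants $C,c$ and those implicit in $\lesssim$ depend only on $s$ and $d$, unless stated otherwise.

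Write $s=k_0+\beta_0$ with $k_0\in\mathbb N_0$ and $\beta_0\in(0,1]$. The Hölder ball $\mathcal F^s$ consists of the functions on $\Omega$ whose derivatives up to order $k_0$ are bounded by $1$, and whose derivatives of order $k_0$ are $\beta_0$-Hölder with constant $1$.

**Definition 2.1.** A *neural network* (NN) with $L\ge2$ layers is a sequence $\Phi=((A_j,b_j))_{j=1}^L$ with $A_j\in\mathbb R^{N_j\times N_{j-1}}$, $b_j\in\mathbb R^{N_j}$, $N_0=d$ and $N_L=1$. Its *preactivations* and *realisation* are
$$\eta_1(x)=A_1x+b_1,\qquad \eta_j(x)=A_j\varrho(\eta_{j-1}(x))+b_j,\qquad \mathrm R(\Phi)=\eta_L.$$
The layers $1,\dots,L-1$ are *hidden*. The NN has $N=\sum_{j=0}^LN_j$ neurons and $W=\sum_{j=1}^LN_j(N_{j-1}+1)$ parameters. Note that $N\le W\le N^2$.

**Definition 2.2** ([6, Definition 2.3]). Let $U_j$ and $u_j$ be the gradients of an empirical risk with respect to $A_j$ and $b_j$, computed by backpropagation with $\varrho'(0)=1$. A *perturbed step* with step size $\lambda>0$ and relative perturbations $\varepsilon_1,\dots,\varepsilon_L>0$ produces the random NN $\widehat\Phi$ given by
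$$\widehat A_j=A_j-\lambda(I+\varepsilon_j\Theta_j^w)U_j,\qquad \widehat b_j=b_j-\lambda(I+\varepsilon_j\Theta_j^b)u_j.$$
The matrices $\Theta_j^w,\Theta_j^b$ are diagonal, and all their diagonal entries are independent and uniform on $[-\frac12,\frac12]$.

We write $u_z$ for the bias gradient of a hidden neuron $z$.

**Assumption A.** We have $\sum_{z:\,u_z\ne0}|u_z|^{-1}\le c_0N^\nu$. If $u_z=0$, then the preactivation of $z$ in $\widehat\Phi$ is almost surely nonpositive on $\Omega$.

**Assumption B.** The preactivation of every hidden neuron is $1$-Lipschitz on $\Omega$.

A step has *resolution at most $\Gamma$* if Assumption A holds with
$$\frac{c_0N^\nu}{\lambda\min_{j<L}\varepsilon_j}\le\Gamma.$$

In [6], Assumption B is stated for $\Phi$ and is applied to $\widehat\Phi$ in the proof of Proposition 3.3 there. We also need it for $\widehat\Phi$, and we make it part of the event whose probability we bound. This covers every training sequence whose iterates satisfy it.

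**Definition 2.3.** A *noisy NN* is a NN $\Psi$ together with a *noise width* $\delta_z>0$ for each hidden neuron $z$. The random NN $\Psi_\theta$ arises by adding to the hidden biases independent variables $\theta_z$, uniform on $[-\delta_z/2,\delta_z/2]$. Let $\mathcal B$ be the event that $\Psi_\theta$ satisfies Assumption B, and put
$$\operatorname{hit}(f,\alpha)=\int_\Omega\mathbb P\big(\mathcal B,\ |f(x)-\mathrm R(\Psi_\theta)(x)|\le\alpha\big)\,dx.$$

An $L^1$-error of at most $\alpha/2$ forces a pointwise error of at most $\alpha$ on at least half of $\Omega$. Therefore
$$\mathbb P\big(\mathcal B,\ \|f-\mathrm R(\Psi_\theta)\|_{L^1}\le\alpha/2\big)\le2\operatorname{hit}(f,\alpha).\tag{2.1}$$

**Remark 2.4.** Consider a step of resolution at most $\Gamma$, and condition on the updated weights and the updated output bias. The hidden biases with $u_z\neq0$ are then independent and uniform on intervals of length $\delta_z=\lambda\varepsilon_j|u_z|$, where $j$ is the layer of $z$. The other hidden neurons are dead, so we may set their incoming and outgoing weights to zero and give them arbitrarily large noise widths. Conditionally, $\widehat\Phi$ is thus represented by a noisy NN with $\sum_z\delta_z^{-1}\le2\Gamma$.

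## 3 The approximation error in perturbed gradient descent

We first study one layer, then the full NN after one step, and finally the whole iteration. The longer proofs are in the appendix.

### 3.1 The error caused by one layer

A noisy layer cannot reliably distinguish two nearby inputs, and later layers cannot restore the distinction.

**Proposition 3.1.** *Let $\Gamma\ge1$ and $p\in(0,1)$. There is $f\in\mathcal F^s$ such that*
$$\operatorname{hit}\Big(f,\ \tfrac{p^2}{48}\,\Gamma^{-\min\{s,1\}}\Big)\le\frac p2$$
*for every noisy NN that has a hidden layer in which $\sum_z\delta_z^{-1}\le\Gamma$. For $s\ge1$ one can take $f(x)=x_1$.*

The proof is in Appendix A.1. The size of the NN plays no role, and the noise in all other layers may be arbitrarily small.

### 3.2 The error of a neural network after one step

The next result says that a noisy NN satisfying Assumption B can use only logarithmically many bits per parameter. A *kernel* $K$ assigns to each $x\in\Omega$, measurably, a measure $K(x,\cdot)$ on $\mathbb R$ of mass at most $1$. For an interval $I$, let $I^\tau=I+[-\tau,\tau]$.

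**Proposition 3.2.** *Let $W,\Gamma\ge2$ and $\tau\in(0,1)$. There is a finite set $\mathcal K$ of kernels with*
$$\ln|\mathcal K|\le CW\ln(W\Gamma/\tau)$$
*and the following property. For every noisy NN with at most $W$ parameters and all $\delta_z\ge1/\Gamma$, there is a random element $K$ of $\mathcal K$ such that*
$$\mathbb P\big(\mathcal B,\ \mathrm R(\Psi_\theta)(x)\in I\big)\le\big(\mathbb E\,K(x,I^\tau)\big)^{1/2}+\tau$$
*for all $x\in\Omega$ and all intervals $I\subset[-2,2]$.*

We prove this in Appendix A.2. So few kernels cannot follow every function in $\mathcal F^s$, which leads to our main theorem.

**Theorem 3.3.** *For every $p\in(0,1)$ there is $c=c(s,d,p)>0$ such that the following holds. For all $W,\Gamma\ge2$ there is $f\in\mathcal F^s$ such that, for every NN $\Phi$ with at most $W$ parameters, every loss and training set, and every perturbed step of resolution at most $\Gamma$,*
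$$\mathbb P\Big(\widehat\Phi\text{ satisfies Assumption B and }\ \|f-\mathrm R(\widehat\Phi)\|_{L^1}\le c\big[(W\ln(W\Gamma))^{-s/d}+\Gamma^{-\min\{s,1\}}\big]\Big)\le p.$$

The proof is in Appendix A.3.

**Remark 3.4.** A Lipschitz bound $\Lambda\ge1$ in Assumption B has the same effect as replacing $\Gamma$ by $\Lambda\Gamma$, as one sees by dividing all hidden preactivations by $\Lambda$. Hence no exponent above $s/d$ is possible even if the slopes and the reciprocal noise widths are as large as $\exp(W^{o(1)})$.

### 3.3 The error during the full iteration

Conditioning on the past, we can apply Theorem 3.3 to any step of a training sequence. In [6, Remark 3.7] it is argued that $c_0/\lambda$ grows at most like $n^{3/2}$ in step $n$. Under this scaling, beating the classical exponent takes a number of steps that is exponential in a power of $W$.

**Corollary 3.5.** *Fix $r>s/d$, $p\in(0,1)$, $\nu>0$ and $C_0\ge2$. Let $n\in\mathbb N$ and $\varepsilon\in(0,1]$. Suppose that every $f\in\mathcal F^s$ admits a training sequence with at most $W$ parameters such that*

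1. *the $n$-th step almost surely has resolution at most $C_0n^{3/2}W^\nu/\varepsilon$;*
2. *with probability greater than $p$, its result satisfies Assumption B and has $L^1$-error at most $W^{-r}$.*

*Then $\ln(n/\varepsilon)\ge c\,W^{rd/s-1}$ for $W\ge W_0$, where $c>0$ and $W_0$ depend only on $s,d,r,p,\nu,C_0$.*

*Proof.* Theorem 3.3 with $\Gamma=C_0n^{3/2}W^\nu/\varepsilon$ shows that $\ln(W\Gamma)$ is at least a constant multiple of $W^{rd/s-1}$. The term $\ln(C_0W^{1+\nu})$ is of lower order. $\square$

## 4 Sharpness of the main theorem

Put $\mu=\max\{s,(d+1)/2\}$.

**Theorem 4.1.** *Let $f\in\mathcal F^s$ and $J\in\mathbb N$. There are a NN $\Phi$ with at most $C2^{dJ/2}$ neurons and $CJ$ layers, a training set for the square loss, and a perturbed step of resolution at most $CJ^62^{\mu J}$ with the following property. For every outcome of the perturbations, both $\Phi$ and $\widehat\Phi$ satisfy Assumption B, and*
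$$\|f-\mathrm R(\widehat\Phi)\|_{L^\infty}\le C2^{-sJ}.$$

The construction is in Appendices A.4 and A.5. A neuron that resolves the scale $2^{-t}$ contributes at least about $2^t$ to $\Gamma$, so most neurons should work at a coarse scale. We therefore load all coefficients relevant to a coarse neighbourhood of $x$ at once. We then discard a fixed fraction of them each time the neighbourhood is halved.

For large $W$ and $\Gamma$, the largest admissible $J$ gives an error of order at most
$$W^{-s/d}+\big(\Gamma/\ln^6\Gamma\big)^{-\min\{1,\,2s/(d+1)\}}.\tag{4.1}$$
This matches Theorem 3.3 up to powers of $\ln(W\Gamma)$ in each of the cases
$$\Gamma\ge W^{(d+1)/(2d)},\qquad s\ge\frac{d+1}2,\qquad d=1.$$
In the parameters of [6], we obtain the following.

**Corollary 4.2.** *Let $\nu\ge1+1/d$, and consider steps for which $c_0/(\lambda\min_{j<L}\varepsilon_j)$ is bounded by a fixed constant. Under Assumptions A and B, the smallest worst-case error on $\mathcal F^s$ that NNs with $N$ neurons achieve with a fixed positive probability is*
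$$N^{-\min\{2s/d,\ \nu\}}$$
*up to powers of $\ln N$. This holds in every $L^q$ with $1\le q\le\infty$.*

*Proof.* The lower bound is Theorem 3.3 with $W=N^2$ and $\Gamma$ of order $N^\nu$. Theorem 4.1, with dead neurons added to reach exactly $N$ neurons, gives the exponent $\min\{2s/d,\ \nu,\ 2\nu s/(d+1)\}$. The third entry is at least the first. $\square$

**Remark 4.3.** We do not determine the rate when $d\ge2$, $s<(d+1)/2$ and $\Gamma<W^{(d+1)/(2d)}$. This range matters only for very large round-off errors. Indeed, if $\sum_z\delta_z^2\le1$, then Hölder's inequality bounds the number of live hidden neurons by $\Gamma^{2/3}$. After deleting the dead ones, $\Gamma\gtrsim W^{3/4}\ge W^{(d+1)/(2d)}$.

**Remark 4.4.** In Theorem 4.1, the weights of $\Phi$ already encode $f$, and both the training set and $\varepsilon$ are chosen for the purpose. The theorem shows how much can be deduced from the assumptions in terms of $W$ and $\Gamma$. It does not assert that training from a standard initialisation attains these rates.

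## A Appendix

### A.1 Proof of Proposition 3.1

Put $s'=\min\{s,1\}$ and $m=\lceil2\Gamma/p\rceil\le3\Gamma/p$. Let $f(x)=x_1$ if $s\ge1$, and $f(x)=m^{-s}\operatorname{dist}(mx_1,\mathbb Z)$ otherwise. Then $f\in\mathcal F^s$. Cut each line of $\Omega$ in the first coordinate direction into $2m$ equal segments. On each segment, $f$ is affine with slope $\pm m^{1-s'}$.

Condition on the noise before the given layer. The preactivation of that layer is then $h(x)+\theta'$, where $h$ is deterministic and $\theta'$ is the noise of the layer. If some coordinate of $h$ is not $1$-Lipschitz, then $\mathcal B$ fails. Otherwise the laws of $h(x)+\theta'$ and $h(x')+\theta'$ have total variation distance at most
$$\sum_z\frac{|h_z(x)-h_z(x')|}{\delta_z}\le\Gamma|x-x'|.$$
The output is a fixed function of this preactivation and of the independent later noise. Hence the same bound holds for the laws of the outputs at $x$ and $x'$.

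On each segment, replace the output at $x$ by the output at the left endpoint. This changes probabilities by at most $\Gamma/(2m)\le p/4$. Any fixed number lies within $\alpha$ of $f(x)$ on at most a fraction $4\alpha m^{s'}$ of the segment. Therefore $\operatorname{hit}(f,\alpha)\le p/4+4\alpha m^{s'}$, which is at most $p/2$ for $\alpha=p^2\Gamma^{-s'}/48$. $\square$

### A.2 Proof of Proposition 3.2

Put
$$Q=\lceil100\,W\Gamma/\tau^2\rceil,\qquad T=Q^7,\qquad\gamma=Q^{-2}.$$
Let $n$ be the number of hidden neurons. Then $n\le Q$ and $\Gamma\sqrt d\le Q$.

Divide the preactivation of each hidden neuron $z$ by $\delta_z$, and multiply its outgoing weights by $\delta_z$. This preserves the realisation. From now on all noise widths equal $1$, and on $\mathcal B$ all hidden preactivations are $\Gamma$-Lipschitz. We may assume that the rows of $A_1$ have Euclidean norm at most $\Gamma$, since otherwise $\mathcal B$ is empty.

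**Part 1: Large weights.** Call a hidden neuron *heavy* if one of its outgoing weights exceeds $Q^3$ in absolute value.

Let $y$ be a heavy neuron in the last hidden layer, and condition on all noise except $\theta_y$. While $y$ is active at $x$, the output is affine in $\theta_y$, with slope exceeding $Q^3$ in absolute value. So the probability that $y$ is active and the output lies in $I$ is at most $4Q^{-3}$. Setting the output weights of all such neurons to zero therefore decreases the probability to be estimated by at most $4Q^{-2}$, and it does not affect $\mathcal B$. We make this change, so that the last hidden layer has no heavy neurons.

We claim that, for each $x\in\Omega$,
$$\mathbb P\big(\mathcal B,\ \text{some heavy preactivation has a zero on the segment }[0,x]\big)\le2/Q.\tag{A.1}$$
Let $y$ be heavy, with a weight of absolute value above $Q^3$ to a hidden neuron $z$. Condition on all noise except $\theta_y$, and parametrise the segment by arc length. The preactivation of $y$ is $h+\theta_y$. The function $h$ and the outputs of the other neurons in its layer are fixed and piecewise affine.

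Almost surely, no zero of $h+\theta_y$ is an endpoint of the segment or a breakpoint of one of these functions. At any other zero, the slope of the preactivation of $z$ jumps by at least $Q^3|h'|$. On $\mathcal B$ this forces $|h'|\le2\Gamma Q^{-3}$ at the zero. Hence $-\theta_y$ lies in the image under $h$ of the set $\{|h'|\le2\Gamma Q^{-3}\}$. This image has measure at most $2\Gamma\sqrt d\,Q^{-3}\le2Q^{-2}$. Summing over $y$ proves (A.1).

**Part 2: A random partition.** Let $V(x)\in\mathbb R^n$ be the vector of all hidden preactivations of $\Psi_\theta$ at $x$. For $v=(v_1,\dots,v_{L-1})\in\mathbb R^n$, define
$$r_1(x,v)=v_1-A_1x-b_1,\qquad r_j(x,v)=v_j-A_j\varrho(v_{j-1})-b_j\quad(2\le j<L),$$
$$o(v)=A_L\varrho(v_{L-1})+b_L.$$
The map $r(x,\cdot)$ translates each block by a function of the earlier blocks, so it is a volume-preserving bijection. Since $r(x,V(x))=\theta$, the vector $V(x)$ is uniform on
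$$S_x=\{v:\ |r(x,v)|_\infty\le\tfrac12\}.$$

For a set $\sigma$ of heavy neurons, let $O_\sigma$ consist of those $v$ whose positive heavy coordinates are exactly those in $\sigma$. On $O_\sigma$ we have
$$A_{j+1}\varrho(v_j)=H_jv_j+M_j\varrho(v_j).$$
Here $H_j$ keeps the columns of $A_{j+1}$ that belong to $\sigma$, the matrix $M_j$ keeps those of the neurons that are not heavy, and all other columns are zero. In particular, $H_{L-1}=0$. Put
$$D_j=(I+H_j^\top H_j)^{-1/2},\qquad D=\operatorname{diag}(D_1,\dots,D_{L-1}).$$
These matrices depend on $\sigma$. In the spectral norm, $\|D_j\|\le1$ and $\|H_jD_j\|\le1$. The matrix $I-D_j$ is positive semidefinite, of norm at most $1$ and of rank at most $N_{j+1}$. Hence $I-D_j=F_jF_j^\top$ for some $F_j\in\mathbb R^{N_j\times N_{j+1}}$ with $\|F_j\|\le1$.

Let $\xi$ be uniform on $[0,1)^n$ and independent of $\theta$. The *cells*
$$O_\sigma\cap TD\big(k+\xi+[0,1)^n\big),\qquad k\in\mathbb Z^n,$$
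indexed by $(\sigma,k)$, partition $\mathbb R^n$. Let $Z(x)$ be the cell containing $V(x)$. We claim that
$$\mathbb P\big(\mathcal B,\ Z(x)\ne Z(0)\big)\le5/Q.\tag{A.2}$$

Suppose that $\mathcal B$ holds and that $V(x)$ and $V(0)$ lie in the same $O_\sigma$. The entries of $\Delta=V(x)-V(0)$ are bounded by $Q$. For $j\le L-2$, the entries of
$$H_j\Delta_j=\Delta_{j+1}-M_j\big(\varrho(V_j(x))-\varrho(V_j(0))\big)$$
are bounded by $2Q^5$. Consequently,
$$|D^{-1}\Delta|_2^2=|\Delta|_2^2+\sum_j|H_j\Delta_j|_2^2\le5nQ^{10},$$
and so $|D^{-1}\Delta|_1\le3Q^6$. The probability over $\xi$ that the two points lie in different cells is at most $|D^{-1}\Delta|_1/T\le3/Q$. Together with (A.1), this proves (A.2).

**Part 3: The kernel of a cell.** Fix $\xi$ and a cell $Z$ with index $(\sigma,k)$. Use the affine coordinates
$$v=a+w,\qquad a=TD(k+\xi),\qquad w_j=T(t_j-F_jF_j^\top t_j),\qquad t\in[0,1)^n.$$
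On $Z$ we have, with constants $c_1,\dots,c_L$ that do not depend on $x$ or $t$,
$$\begin{aligned}
r_1&=c_1+w_1-A_1x,\\
r_{j+1}&=c_{j+1}+w_{j+1}-T(H_jD_j)t_j-M_j\big(\varrho(a_j+w_j)-\varrho(a_j)\big),\\
o&=c_L+M_{L-1}\big(\varrho(a_{L-1}+w_{L-1})-\varrho(a_{L-1})\big).
\end{aligned}\tag{A.3}$$
We use these formulas on the whole cube $[0,1)^n$. There $|w|_\infty\le Q^8$, and in each line the terms after $c_j$ total at most $Q^{13}$ in absolute value.

Clip the entries of $a$ and of the $c_j$ to $[-Q^{14},Q^{14}]$. This leaves $\varrho(a+w)-\varrho(a)$ unchanged. It changes a coordinate of $v$, $r$ or $o$ only if the old and new values have the same sign and both exceed $4$ in absolute value. It therefore affects none of the comparisons below.

The functions $v,r,o$ are now specified by the entries of $a$, $c_j$, $A_1$, $M_j$, $H_jD_j$ and $F_j$. These are at most $5W$ numbers, each bounded by $Q^{14}$. Since (A.3) involves only adjacent layers, the functions depend on these numbers with Lipschitz constant $Q^{C}$, uniformly in $x$ and $t$, where $C$ is an absolute constant. Round the numbers to multiples of $Q^{-C-3}$. This gives functions $\tilde v,\tilde r,\tilde o$ within $\gamma/2$ of the clipped ones.

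Let $\widetilde S_x$ be the set of $t\in[0,1)^n$ such that
$$|\tilde r(x,t)|_\infty\le\tfrac12-\gamma,\qquad \tilde v_y(t)\ge\gamma\ \text{ for }y\in\sigma,\qquad \tilde v_y(t)\le-\gamma\ \text{ for heavy }y\notin\sigma.$$
Let $K_Z(x,\cdot)$ be the law of $\tilde o(t)$ for $t$ uniform on $\widetilde S_x$. If $\widetilde S_x$ is a null set, let it be the zero measure.

The kernel $K_Z$ is determined by the architecture, the set of heavy neurons, $\sigma$ and the rounded numbers. There are at most $2^W$ architectures and $3^W$ choices of the two sets. So the set $\mathcal K$ of all kernels arising in this way, from all admissible NNs, satisfies $\ln|\mathcal K|\lesssim W\ln Q$, as required.

**Part 4: Comparison.** Let
$$G_x=\{v:\ |r(x,v)|_\infty\le\tfrac12-2\gamma\ \text{ and }\ |v_y|\ge2\gamma\text{ for all heavy }y\}.$$
Every coordinate of $\theta$ and of $V(x)$ has density at most $1$. Hence $\mathbb P(V(x)\notin G_x)\le8\gamma n\le8/Q$.

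In the coordinates $t$ we have
$$Z\cap G_x\subset\widetilde S_x\subset Z\cap S_x.$$
For the second inclusion, note that the conditions on $\tilde v$ force $v\in O_\sigma$, where (A.3) is valid. Affine coordinates preserve ratios of volumes, and $\gamma\le\tau$. Thus, whenever the denominator is positive,
$$K_Z(x,I^\tau)\ge\frac{\operatorname{vol}(Z\cap G_x\cap\{o\in I\})}{\operatorname{vol}(Z\cap S_x)}.\tag{A.4}$$

Let $E$ be the event that $\mathcal B$ holds, $V(x)\in G_x$ and $o(V(x))\in I$. Let $\mathcal A$ be the $\sigma$-algebra generated by $\xi$ and the index of $Z(x)$. Given $\mathcal A$, the vector $V(x)$ is uniform on $Z(x)\cap S_x$. So (A.4) yields $K_{Z(x)}(x,I^\tau)\ge\mathbb P(E\mid\mathcal A)$.

Choose $K=K_{Z(0)}$, which depends on neither $x$ nor $I$. By (A.2) and Jensen's inequality,
$$\mathbb E\,K(x,I^\tau)+\frac5Q\ \ge\ \mathbb E\big[\mathbf 1_E\,K_{Z(x)}(x,I^\tau)\big]\ \ge\ \mathbb E\big[\mathbb P(E\mid\mathcal A)^2\big]\ \ge\ \mathbb P(E)^2.$$
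The probability in the statement is therefore at most
$$\big(\mathbb E\,K(x,I^\tau)\big)^{1/2}+\sqrt{5/Q}+8/Q+4/Q^2.$$
The last three terms sum to less than $\tau$. $\square$

### A.3 Proof of Theorem 3.3

By Remark 2.4 and (2.1), it suffices to find $f$ with $\operatorname{hit}(f,\alpha)\le p/2$ for all noisy NNs with at most $W$ parameters and $\sum_z\delta_z^{-1}\le2\Gamma$. Here $\alpha$ must be at least a constant multiple of the larger of the two terms in the theorem. If the second term is larger, Proposition 3.1 provides $f$. We now treat the first.

Choose $\zeta\in(0,1)$ with $\sqrt{3\zeta}+\zeta\le p/2$. Fix a smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)^d$ that equals $1$ on a set of measure at least $1-\zeta$. For $m\in\mathbb N$, put
$$f(x)=a\,m^{-s}\sum_{q\in\{0,\dots,m-1\}^d}X_q\,\psi(mx-q),\qquad\alpha=\frac{\zeta a\,m^{-s}}4,$$
where the $X_q$ are independent and uniform on $[0,1]$. The supports are disjoint, so a sufficiently small $a=a(s,d,p)\in(0,1]$ ensures that $f\in\mathcal F^s$ for every $m$ and every outcome.

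Take $\mathcal K$ from Proposition 3.2, with $2\Gamma$ in place of $\Gamma$ and with $\tau=\alpha$. For $K\in\mathcal K$, let
$$Y_K=\int_\Omega K\big(x,[f(x)-2\alpha,f(x)+2\alpha]\big)\,dx.$$
This is a sum of $m^d$ independent variables with values in $[0,m^{-d}]$. Outside a set of measure $\zeta$, the value $f(x)$ is uniform on an interval of length $am^{-s}$, so the integrand has mean at most $\zeta$. Hence $\mathbb EY_K\le2\zeta$, and Hoeffding's inequality gives
$$\mathbb P(Y_K>3\zeta)\le\exp(-2\zeta^2m^d).$$

Let $m=\lceil C_1(W\ln(W\Gamma))^{1/d}\rceil$ with $C_1=C_1(s,d,p)$ large. Then
$$\ln|\mathcal K|\le CW\ln(2W\Gamma/\alpha)<2\zeta^2m^d.$$
So some $f$ satisfies $Y_K\le3\zeta$ for all $K\in\mathcal K$. For this $f$, Proposition 3.2 and Jensen's inequality give $\operatorname{hit}(f,\alpha)\le\sqrt{3\zeta}+\alpha\le p/2$. Finally, $\alpha$ has the order $(W\ln(W\Gamma))^{-s/d}$. $\square$

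### A.4 Approximation of one spline under noise

Fix $k\in\mathbb N$ with $2k-1>s$. Let $B$ be the centred B-spline of degree $2k-1$ with integer knots. It is even, is supported in $[-k,k]$, and is a linear combination of the functions $\varrho(\cdot-i)^{2k-1}$ with $|i|\le k$. Put $\varphi(y)=\prod_{j=1}^dB(y_j)$.

**Lemma A.1.** *Let $J\ge1$ and $0\le\ell\le J$. Let $g=\sum_{q\in\mathbb Z^d}c_q\varphi(2^\ell\cdot-q)$, where $c_q\in[0,1]$ and $c_q=0$ for $q\notin(-k,2^\ell+k)^d$. There are a NN with $\lesssim J$ layers and $\lesssim2^{d\ell/2}+J^2$ neurons, and numbers $\Lambda_z\ge1$ with*
$$\sum_z\Lambda_z\lesssim J^2\,2^{(d+1)\ell/2},$$
*such that the following holds on $\Omega$ whenever each hidden bias is changed by at most $\delta\le cJ^{-2}$. The preactivation of each hidden neuron $z$ is $\Lambda_z$-Lipschitz. The realisation is $C2^\ell$-Lipschitz and differs from $g$ by $\lesssim J^2\delta+2^{-sJ}$.*

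*Proof.* **Part 1: Elementary operations.** A bounded signal $v$ is *carried* through a layer as $\varrho(v+a)-a$ with $a$ large. This preserves its Lipschitz constant and adds an error of at most $\delta$.

A *fold* computes $|v-a|=\varrho(v-a)+\varrho(a-v)$. After any change of the two biases, it is still $1$-Lipschitz in $v$. It adds an error of at most $2\delta$.

For $P>0$ and $y\in[0,2^mP]$, folds at $2^{m-1}P,\dots,2P,P$ map $y$ to some $y'\in[0,P]$ and preserve the distance to $P\mathbb Z$. This distance equals $P/2-|y'-P/2|$. Hence, for fixed $P$ and $t\le J$, any function $\operatorname{dist}(2^tx_j-a,P\mathbb Z)$ is computed by $\lesssim J$ folds. The preactivations are $2^t$-Lipschitz and the error is $\lesssim J\delta$.

For products we use a form of the squaring network of [14]. If $h_0\in[0,1]$ and $h_i=|h_{i-1}-2^{-i}|$, then $h_i\in[0,2^{-i}]$ and
$$h_0^2=\sum_{i=1}^m\big(2^{1-i}h_{i-1}-4^{-i}\big)+h_m^2.$$
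Drop the last term and carry the partial sums. Under every perturbation, all preactivations and the output are $2$-Lipschitz in $h_0$, and the error is $\lesssim4^{-m}+m\delta$.

Take $m=\lceil sJ\rceil$. By rescaling, polarisation and composition, we can multiply a fixed number of bounded signals with $\lesssim J$ neurons. The Lipschitz constants are $\lesssim1$ and the error is $\lesssim2^{-sJ}+J\delta$.

**Part 2: Selecting the coefficients.** We first describe the unperturbed NN. Put $M=2k+2$, $t_0=\lceil\ell/2\rceil$ and
$$\Omega_{t,i}=\{x\in\Omega:\ |2^tx-i|_\infty\le k\},\qquad i\in\mathbb Z^d.$$
Then $\Omega_{t,2i+e}\subset\Omega_{t-1,i}$ for $e\in\{0,1\}^d$.

For $t_0\le t\le\ell$, $\chi\in\{0,\dots,M-1\}^d$ and $a\in\{0,\dots,2^{\ell-t}-1\}^d$, we construct functions $Y_{t,\chi,a}:\Omega\to[0,1]$ such that
$$Y_{t,\chi,a}=c_{2^{\ell-t}i+a}\quad\text{on }\Omega_{t,i},\qquad\text{for every }i\equiv\chi\pmod M.\tag{A.5}$$

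For $t=t_0$, set
$$\pi_i(x)=4\sum_{j=1}^d\varrho\big(|2^{t_0}x_j-i_j|-k\big),\qquad Y_{t_0,\chi,a}=\sum_{i\equiv\chi\ (M)}c_{2^{\ell-t_0}i+a}\,\varrho(1-\pi_i).$$
Only $\lesssim2^{d\ell/2}$ indices $i$ have a nonzero coefficient. Each needs $2d+1$ neurons, because $\varrho(|y|-k)=\varrho(y-k)+\varrho(-y-k)$. These neurons are shared by all $a$.

For $t>t_0$ and $r\in\{0,\dots,2M-1\}^d$, write $r=2r'+e$ with $e\in\{0,1\}^d$, and set
$$\pi_{t,r}(x)=4\sum_{j=1}^d\varrho\big(\operatorname{dist}(2^tx_j-r_j,2M\mathbb Z)-k\big),$$
$$Y_{t,\chi,a}=\sum_{r\equiv\chi\ (M)}\varrho\big(Y_{t-1,\,r',\,2^{\ell-t}e+a}-\pi_{t,r}\big).$$

We call the functions $\pi$ *penalties*. In each sum defining a $Y$, two distinct indices are at distance at least $M=2k+2$ in some coordinate, modulo $2M$ in the second case. So at every $x$, all but at most one of the penalties in that sum are at least $4$. In particular, $Y_{t,\chi,a}\in[0,1]$.

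On $\Omega_{t,i}$ the penalty with index $i$, or with index $r\equiv i\pmod{2M}$, is zero. This proves (A.5) for $t=t_0$. For $t>t_0$, write $i=2i'+e$. Then $i'\equiv r'\pmod M$ and $\Omega_{t,i}\subset\Omega_{t-1,i'}$, so (A.5) follows by induction.

Since $B$ is even and supported in $[-k,k]$, the case $t=\ell$ gives
$$g(x)=\sum_\chi Y_{\ell,\chi,0}(x)\prod_{j=1}^dB\big(\operatorname{dist}(2^\ell x_j-\chi_j,M\mathbb Z)\big).\tag{A.6}$$

The NN first computes the penalties $\pi_{t,r}$ and the distances in (A.6). It carries them, together with $2^{t_0}x$, until they are needed. It then computes the functions $Y_{t,\chi,a}$ in consecutive layers, so these need not be carried. Finally, it evaluates (A.6) by expanding $B$ into truncated powers and using the products of Part 1.

**Part 3: Perturbations and size.** Under perturbation, each penalty of level $t$ has error $\lesssim J\delta$ and Lipschitz constant $\lesssim2^t$. Choose $c$ so small that these errors are at most $1$ and $\delta<1$.

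Suppose that the functions $Y$ of the preceding level, if there is one, have error at most $1$. A summand whose unperturbed penalty at $x$ is at least $4$ then has preactivation at most $2-3+\delta<0$. It vanishes near $x$. So locally at most one summand contributes to each $Y_{t,\chi,a}$.

It follows that level $t$ adds $\lesssim J\delta$ to the error and $\lesssim2^t$ to the Lipschitz constant. By induction, the errors are $\lesssim J^2\delta$, hence at most $1$ for small $c$, and the Lipschitz constants at level $t$ are $\lesssim2^t$. With Part 1, this proves the claims on the realisation.

It remains to count the neurons and sum their Lipschitz constants.

- Level $t_0$ has $\lesssim2^{d\ell/2}$ neurons, with Lipschitz constants $\lesssim2^{\ell/2}$.
- Each level $t>t_0$ has $\lesssim2^{d(\ell-t)}$ neurons, with Lipschitz constants $\lesssim2^t$. Here $2^{d(\ell-t)+t}\le2^{(d+1)\ell/2}$.
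- There are $\lesssim J^2$ other neurons, with Lipschitz constants $\lesssim2^\ell\le2^{(d+1)\ell/2}$.

Adding these contributions completes the proof. $\square$

### A.5 Proof of Theorem 4.1

**Part 1: A noisy NN.** We use the following standard spline decomposition [2, Sections 4 and 5]. For $f\in\mathcal F^s$ there are coefficients $|c_{\ell,q}|\le C$, indexed by $\ell\ge0$ and $q\in\mathbb Z^d\cap(-k,2^\ell+k)^d$, such that
$$\Big\|f-\sum_{\ell=0}^J2^{-s\ell}\sum_qc_{\ell,q}\,\varphi(2^\ell\cdot-q)\Big\|_{L^\infty(\Omega)}\lesssim2^{-sJ}.$$
It holds because the dyadic spline spaces are nested, approximate $f$ with error $\lesssim2^{-s\ell}$, and have uniformly stable B-spline bases.

Split the coefficients into positive and negative parts and divide them by $C$. Apply Lemma A.1 to the resulting $2(J+1)$ splines, with tolerances
$$\delta^{(\ell)}=cJ^{-3}2^{-s(J-\ell)}.$$
Equalise the depths by carrying the outputs, place the NNs in parallel, and form the corresponding linear combination. The result has $\lesssim J$ layers and $\lesssim2^{dJ/2}+J^3\lesssim2^{dJ/2}$ neurons. For all perturbations within the tolerances, its error is
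$$\lesssim2^{-sJ}+\sum_{\ell=0}^J2^{-s\ell}\big(J^2\delta^{(\ell)}+2^{-sJ}\big)\lesssim2^{-sJ}.$$
Its realisation is $\Lambda$-Lipschitz, where $1\le\Lambda\lesssim J2^{J\max\{0,1-s\}}$.

Divide the preactivation of each hidden neuron $z$ by $\Lambda_z$, and multiply its outgoing weights by $\Lambda_z$. If $z$ belongs to a spline of level $\ell$, give it the noise width $\delta_z=\delta^{(\ell)}/\Lambda_z$. Append a hidden layer with one neuron $z_*$ that carries the realisation divided by $\Lambda$. It has output weight $\Lambda$ and noise width $2^{-sJ}/\Lambda$.

Call this noisy NN $\Psi$. Whenever $|\theta_z|\le\delta_z/2$ for all $z$, the NN $\Psi_\theta$ satisfies Assumption B and has uniform error $\lesssim2^{-sJ}$. Moreover,
$$\sum_z\delta_z^{-1}\lesssim\Lambda2^{sJ}+\sum_{\ell=0}^JJ^5\,2^{(d+1)\ell/2+s(J-\ell)}\lesssim J^62^{\mu J}.\tag{A.7}$$

**Part 2: From absolute to relative noise.** Let $\delta_0=\min_z\delta_z/(8\sqrt d)$, and let $\varepsilon\in(0,1)$ be small. We modify $\Psi$ without changing its realisation.

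- Prepend a layer with preactivations $\delta_0/\varepsilon-x_j$ for $j=1,\dots,d$, from which the next layer recovers $x$.
- To every hidden layer but the last, add a *constant neuron* with zero incoming weights and bias $1/\varepsilon$.
- Give every original hidden neuron $z$ the bias $\delta_z/(4\varepsilon)$. Restore its preactivation by means of the weight from the preceding constant neuron.

Call the result $\Psi'$, and denote its hidden biases by $\beta_z>0$.

Now multiply each $\beta_z$ by a factor in $[1-\varepsilon/2,1+\varepsilon/2]$. For small $\varepsilon$, the new neurons stay active. Consider an original neuron $z$ with original bias $b_z$. Its own bias changes by at most $\delta_z/8$. The contribution of the constant neuron changes by at most
$$\tfrac12\big(\varepsilon|b_z|+\sqrt d\,\delta_0+\delta_z/4\big).$$
If $z$ follows the prepended layer, the contribution of the $d$ prepended neurons changes by at most $\sqrt d\,\delta_0/2$. Here we used that the rows of the first weight matrix of $\Psi$ have norm at most $1$.

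The total is at most $3\delta_z/8+\varepsilon|b_z|/2$, which is at most $\delta_z/2$ for small $\varepsilon$. Fix such an $\varepsilon$. Then the conclusions of Part 1 hold for $\Psi'$ under all these relative perturbations.

**Part 3: The gradient step.** Let $\Phi$ have the weights of $\Psi'$ and zero hidden biases. Take $\lambda=1$, all $\varepsilon_j=\varepsilon$, and the single training input $x=0$. All hidden preactivations vanish there. So all weight gradients vanish, and the convention $\varrho'(0)=1$ gives
$$u_j=A_{j+1}^\top u_{j+1}.$$
Choose the output bias and the label so that $u_L=-\beta_{z_*}/\Lambda$ and the exact update of the output bias equals the output bias of $\Psi'$. Then $u_{z_*}=-\beta_{z_*}$.

To prescribe the other bias gradients, add a *control neuron* with zero bias to each hidden layer except the first. Let $U>0$ be large. The last control neuron has output weight $U/u_L$. Every other one feeds only the next control neuron, with weight $1$. Thus all control neurons have bias gradient $U$.

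For each neuron $y$ of $\Psi'$ in a hidden layer other than the last, let its weight to the next control neuron be
$$\frac1U\Big(-\beta_y+\sum_zA_{zy}\beta_z\Big),$$
where $z$ runs over the next layer of $\Psi'$ and $A_{zy}$ is the weight from $y$ to $z$. Backward induction gives $u_y=-\beta_y$ for all hidden neurons $y$ of $\Psi'$.

The perturbed step therefore leaves the weights unchanged and produces the biases $\beta_y$, up to factors in $[1-\varepsilon/2,1+\varepsilon/2]$. The control neurons receive biases of at most $-U/2$. For large $U$, they are inactive on $\Omega$ and have $1$-Lipschitz preactivations. The perturbation of the output bias is at most $\varepsilon|u_L|/2\le2^{-sJ}$. By Part 2, $\widehat\Phi$ satisfies Assumption B and has uniform error $\lesssim2^{-sJ}$.

The first layer of $\Phi$ has the preactivations $-x_j$ and $0$, so all its later hidden preactivations vanish on $\Omega$. Hence $\Phi$ satisfies Assumption B as well.

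We have added $\lesssim J$ neurons, and no hidden bias gradient is zero. For large $U$, (A.7) gives
$$\sum_{z\text{ in }\Phi}\frac1{\lambda\varepsilon|u_z|}\ \le\ 4\sum_{z\text{ in }\Psi}\frac1{\delta_z}+\frac d{\delta_0}+CJ\ \lesssim\ J^62^{\mu J}.$$
So Assumption A holds with $c_0=N^{-\nu}\sum_z|u_z|^{-1}$, and the step has the claimed resolution. $\square$
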